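\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\con}{\leftrightarrow}
\newcommand{\ncon}{\nleftrightarrow}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Rapid Mixing of Glauber Dynamics for the Random Cluster Model\\ with $1\le q\le 2$ via a Backbone Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

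\begin{abstract}
We prove that the Glauber dynamics for the random cluster model with cluster weight $q\in[1,2]$ mixes in $O(mn\log^2(m/\epsilon))$ steps on every graph with $n$ vertices and $m$ edges, for all edge probabilities and from every initial state. Polynomial mixing on all graphs was known at $q=1$ and $q=2$, and it fails for every $q>2$. As a consequence, the Tutte polynomial has an FPRAS at every rational point with $x,y>1$ and $1<(x-1)(y-1)<2$, the remaining case of the quadrant $x,y>1$. For fixed $q\in(1,2]$, on simple graphs with edge probabilities bounded away from $0$ and external fields bounded away from $1$, we also obtain $\tilde O(m)$ mixing from the full edge set. This extends the result for $q=2$ in [Feng and Yang, SODA'26].

The proof bounds the covariance between an increasing function and a connection event by the discrete derivatives of the function. Its main step is a one-edge identity that combines the backbone expansion of the Ising model, with weight $q-1$, and the cluster exploration of percolation, with weight $2-q$.
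\end{abstract}

\section{Introduction}

The random cluster model is a distribution over spanning subgraphs that unifies percolation with the Ising and Potts models~\cite{FK72,Gri06}. Let $G=(V,E)$ be a loopless graph with $n$ vertices and $m\ge1$ edges, where parallel edges are allowed. Given a \emph{cluster weight} $q\ge1$, \emph{edge probabilities} $p\in(0,1)^E$ and \emph{external fields} $\lambda\in(0,1]^V$, the model is the distribution
\begin{equation}\label{eq:model}
\forall\,\omega\subseteq E,\qquad
\mu(\omega)\propto\prod_{e\in\omega}\frac{p_e}{1-p_e}\prod_{C}\Bigl(1+(q-1)\prod_{v\in C}\lambda_v\Bigr),
\end{equation}
where $C$ ranges over the connected components (\emph{clusters}) of $(V,\omega)$. Edges in $\omega$ are called \emph{open}. The standard model has $\lambda=\one$, so that each cluster has weight $q$. We denote it by $\phi_G$.

The simplest Markov chain for $\mu$ is the \emph{Glauber dynamics}. One step from the state $\omega$ does the following:
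\begin{itemize}
\item choose an edge $e\in E$ uniformly at random;
\item declare $e$ open with probability $\pi_e(\omega)$, the probability under $\mu$ that $e$ is open given the states of all other edges, and declare it closed otherwise.
\end{itemize}
If $P$ is the transition matrix, the \emph{mixing time} from $\omega$ and the worst-case mixing time are
\[
T_{\mathrm{mix}\text{-}\omega}(\mu,\epsilon)=\min\{t: d_{\mathrm{TV}}(P^t(\omega,\cdot),\mu)\le\epsilon\},
\qquad
\Tmix(\mu,\epsilon)=\max_\omega T_{\mathrm{mix}\text{-}\omega}(\mu,\epsilon).
\]
For $q\ge1$ the model is a \emph{monotone system}, meaning that each $\pi_e$ is an increasing function of $\omega$.

For which $q$ does this chain mix in polynomial time on all graphs? At $q=1$ the edges are independent. At $q=2$, Guo and Jerrum~\cite{GJ18} proved polynomial mixing, building on the algorithm of Jerrum and Sinclair~\cite{JS93} for the Ising model. For every $q>2$, the chain is exponentially slow on the complete graph for suitable $p$~\cite{BS15,GLP20}. The interval $1<q<2$ was left open in~\cite{GJ18}. The known analyses at $q=2$ on general graphs rely on structure special to the Ising model, such as its expansion into even subgraphs~\cite{JS93,GJ18,FGW23,CZ23,FY26}. No such expansion with nonnegative weights is known for $1<q<2$.

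In this paper we settle the whole interval. We use monotonicity in place of even subgraphs: only increasing test functions have to be controlled, and for these a short induction on the edges suffices. Section~\ref{sec:apps} states the algorithmic results, and Section~\ref{sec:general} states the inequalities behind them.

\subsection{Applications}\label{sec:apps}

\paragraph{Random cluster model on general graphs}
For $1<q<2$, rapid mixing was known on particular graphs. Examples are the complete graph and the square lattice away from their critical points~\cite{BS15,BS17}, and random regular graphs in the uniqueness regime~\cite{BG21}. Our main theorem has no assumption on the graph, the edge probabilities or the fields.

\begin{theorem}\label{thm:main}
Let $1\le q\le2$. For any graph $G$, any $p\in(0,1)^E$, any $\lambda\in(0,1]^V$ and any $0<\epsilon\le1/2$,
\[
\Tmix(\mu,\epsilon)\le\Bigl\lceil m\Bigl(1+(q-1)\sum_{e\in E}p_e\Bigr)\log\frac m\epsilon\Bigr\rceil
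\qquad\text{and}\qquad
\Tmix(\mu,\epsilon)=O\Bigl(mn\log^2\frac m\epsilon\Bigr),
\]
where the implicit constant is absolute.
\end{theorem}

Together with~\cite{BS15,GLP20}, this shows that for $q\ge1$ the Glauber dynamics mixes in polynomial time on all graphs if and only if $q\le2$. The proof bounds the coalescence time of the monotone coupling. Hence coupling from the past~\cite{PW96} returns an exact sample after $O(mn\log^2(2m))$ updates in expectation.

The new range is $1<q<2$. At $q=2$, Feng, Guo and Zhang~\cite{FGZ26} recently gave a new analysis of the same chain and combined it with cut sparsification to obtain an $\tilde O(n^2)$-time sampler. We claim no improvement over their work at $q=2$.

\paragraph{The Tutte polynomial}
For $\gamma\in\mathbb{R}_{>0}^E$, let $Z_G=\sum_{\omega\subseteq E}q^{k(\omega)}\prod_{e\in\omega}\gamma_e$, where $k(\omega)$ is the number of clusters. If $q=(x-1)(y-1)$ and every $\gamma_e$ equals $y-1$, the Tutte polynomial is
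\begin{equation}\label{eq:tutte}
T(G;x,y)=(x-1)^{-k(E)}(y-1)^{-n}Z_G .
\end{equation}
Consider the quadrant $x,y>1$. A fully polynomial randomized approximation scheme (FPRAS) is known for $q=2$~\cite{JS93} and for $q\le1$~\cite{ALOV19}. For $q>2$, approximation is at least as hard as approximately counting independent sets in bipartite graphs (\#BIS)~\cite{GJ12}. For $1<q<2$, an FPRAS was known for dense graphs~\cite{AFW95}. On arbitrary graphs, the best bound we know of comes from the recent algorithm of Liu and Yin~\cite{LY26} for log-supermodular weights, which takes time $\exp(\tilde O(N^{1/3}))$ on $N$ variables.

\begin{corollary}\label{cor:tutte}
There is an FPRAS for $Z_G$ whose input is a graph, a rational $q\in[1,2]$ and positive rational weights $\gamma$. In particular, $T(G;x,y)$ has an FPRAS for all rational $x,y>1$ with $1\le(x-1)(y-1)\le2$.
\end{corollary}

So at each rational point of the quadrant, the Tutte polynomial has an FPRAS if $q\le2$, and it is \#BIS-hard otherwise.

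\paragraph{Random cluster model with biased external fields}
When $q=2$ and the fields are bounded away from $1$, Chen and Zhang~\cite{CZ23} gave a near-linear time sampler. Feng and Yang~\cite[Thm.~1.2]{FY26} then proved near-linear mixing of the Glauber dynamics itself. Their comparison theorem applies to any monotone system, but the entropic independence it needs was obtained from even subgraphs. We supply that input for all $q\in(1,2]$.

\begin{theorem}\label{thm:field}
Fix $q\in(1,2]$ and $\delta_p,\delta_\lambda\in(0,1)$. For any simple graph $G$, any $p\in[\delta_p,1)^E$, any $\lambda\in(0,1-\delta_\lambda]^V$ and any $0<\epsilon\le1/2$, the mixing time from the full edge set satisfies
\[
T_{\mathrm{mix}\text{-}E}(\mu,\epsilon)\le C(q,\delta_p,\delta_\lambda)\cdot m\,(\log n)^{O(1)}\log^2\frac1\epsilon,
\]
where the exponent of $\log n$ is an absolute constant.
\end{theorem}

\subsection{General and technical results}\label{sec:general}

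Write $\nu[F]$ for the expectation of $F$ under $\nu$, and $\omega_e$ for the indicator of $e\in\omega$. For a function $h$ of $\omega$, let $\nabla_eh(\omega)=h(\omega\cup\{e\})-h(\omega\setminus\{e\})$. We call $h$ \emph{increasing} if $\nabla_eh\ge0$ for every $e$. We write $u\con v$ if $u$ and $v$ lie in the same cluster.

\paragraph{A covariance inequality for connection events}
Under $\phi_G$, an edge whose endpoints are not otherwise connected is open with probability
\[
b_e=\frac{p_e}{p_e+q(1-p_e)} .
\]
The following inequality is our main technical result.

\begin{theorem}\label{thm:cov}
Let $1\le q\le2$. For any graph $H$ with any edge probabilities, any vertices $u,v$ and any increasing function $h$,
\[
\Cov_{\phi_H}(h,\one_{u\con v})\le\sum_{e\in E(H)}(1-b_e)\,\phi_H\bigl[\nabla_eh\cdot\one\{e\text{ is an open edge in the cluster of }u\}\bigr].
\]
\end{theorem}

The inequality rules out bottlenecks. If $h$ is the indicator of an increasing event with a tiny boundary, then the right side is tiny, so the event is almost uncorrelated with every connection event.

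\paragraph{Mixing from a covariance bound}
Let $N(\omega)=|\omega|$, and define
\[
I_e(h)=\mu[\pi_e(1-\pi_e)\nabla_eh]=\mu[h\cdot(\omega_e-\pi_e)],\qquad \cI(h)=\sum_{e\in E}I_e(h).
\]

\begin{proposition}\label{prop:mix}
Let $\mu$ be a monotone system on the subsets of $E$ with full support, and let $\Gamma\ge1$. If $\Cov_\mu(h,N)\le\Gamma\,\cI(h)$ for every increasing $h$, then $\Tmix(\mu,\epsilon)\le\lceil m\Gamma\log(m/\epsilon)\rceil$.
\end{proposition}

The proof tracks the expected number of edges on which the two extremal chains differ. This is a standard device for monotone chains~\cite{PW96}, and we do not claim the proposition as new.

\paragraph{A correlation inequality}
The identity behind Theorem~\ref{thm:cov} also gives the Simon--Lieb inequality for all $q\in[1,2]$. It is classical at $q=1$~\cite{Ham57} and at $q=2$~\cite{Sim80,Lie80}. Let $\tau_H(u,v)=\phi_H(u\con v)$.

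\begin{theorem}\label{thm:simon}
Let $1\le q\le2$ and let $H$ be a subgraph of $G$. Let $B\subseteq V(H)$ contain every vertex of $H$ that is incident to an edge outside $H$. For $u\in V(H)$ and $v\notin V(H)\setminus B$,
\[
\tau_G(u,v)\le\sum_{x\in B}\tau_H(u,x)\,\tau_G(x,v).
\]
Consequently, on $\mathbb Z^d$ with $d\ge2$, the expected size of the cluster of the origin under the free random cluster measure at the critical point is infinite.
\end{theorem}

\section{Preliminaries: Monotonicity of the random cluster model}\label{sec:prelim}

From now on $1\le q\le2$ and $\gamma_e=p_e/(1-p_e)$. We will use
\begin{equation}\label{eq:b}
\frac{b_e}{1-b_e}=\frac{\gamma_e}q,\qquad \frac{p_e}q\le b_e\le p_e,\qquad 1-b_e\le q(1-p_e).
\end{equation}
A subgraph inherits the edge probabilities of its parent graph. We write $H-f$ for the deletion of an edge $f$, and $H-K$ for the deletion of a vertex set $K$ with all edges touching it. We abbreviate $\Cov_{\phi_H}$ to $\Cov_H$.

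\begin{lemma}[{\cite[Ch.~3]{Gri06}}]\label{lem:facts}
The following hold for every graph $H$.
\begin{enumerate}
\item (FKG inequality) Increasing functions have nonnegative covariance under $\phi_H$.
\item If $H'$ is a subgraph of $H$, the restriction of $\phi_H$ to $E(H')$ stochastically dominates $\phi_{H'}$. In particular, $\tau_{H'}(u,v)\le\tau_H(u,v)$.
\item Let $K$ be the cluster of a vertex $u$. Given $K$ and the states of all edges touching $K$, the remaining edges have law $\phi_{H-K}$.
\end{enumerate}
\end{lemma}

\paragraph{External fields}
Let $G^+$ be $G$ with a new \emph{ghost} vertex $g$, joined to each $v$ with $\lambda_v<1$ by an edge of probability $1-\lambda_v$. Summing over the ghost edges of a cluster $C$ gives the factor $q-1+\prod_{v\in C}\lambda_v^{-1}$. Hence $\mu$ is the marginal of $\phi_{G^+}$ on $E$.

The update probabilities can be read from~\eqref{eq:model}. If the endpoints of $e$ are connected in $\omega\setminus\{e\}$, then $\pi_e(\omega)=p_e$. Otherwise, let $a$ and $a'$ be the products of the fields over their two clusters in $\omega\setminus\{e\}$. Then
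\begin{equation}\label{eq:update}
\frac{\pi_e(\omega)}{1-\pi_e(\omega)}=\gamma_e\,r(a,a'),\qquad
r(a,a')=\frac{1+(q-1)aa'}{(1+(q-1)a)(1+(q-1)a')}.
\end{equation}
On $[0,1]^2$, both partial derivatives of $\log r$ lie in $[-1,0]$, and $1/q\le r\le1$. So $\pi_e$ is increasing, and $b_e\le\pi_e\le p_e$.

\paragraph{The monotone coupling}
Run all copies of the Glauber dynamics with the same edge $e$ and the same uniform $U\in[0,1]$ at each step, opening $e$ when $U\le\pi_e$. This coupling preserves inclusion, so $P$ maps increasing functions to increasing functions. Let $X_t$ start from $\emptyset$ and $Y_t$ from $E$, and put
\[
D_t=\E|Y_t\setminus X_t|.
\]
Every copy lies between $X_t$ and $Y_t$. Therefore $D_t$ bounds both the probability that the copies have not coalesced and the worst-case total variation distance at time $t$.

Let $\Ber(b)$ be the product measure that opens each $e$ with probability $b_e$. Since $\pi_e\ge b_e$, the chain $X_t$ contains the chain that opens $e$ when $U\le b_e$. The latter has law $\Ber(b)$ once every edge has been chosen. Thus for every increasing event $\mathcal A$,
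\begin{equation}\label{eq:burn}
\Pr[X_t\notin\mathcal A]\le\Ber(b)(\mathcal A^c)+me^{-t/m}.
\end{equation}

\section{Proof outline of the technical result}\label{sec:outline}

\subsection{A backbone decomposition of connection events}

Fix a graph $H$ and an edge $f=\{u,w\}$. We use the notation
\[
H'=H-f,\qquad \phi'=\phi_{H'},\qquad b=b_f,\qquad \zeta=\frac{Z_{H'}}{(1-b)Z_H}.
\]
For a function $F$ of configurations on $H$, define three functions of $\sigma\subseteq E(H')$:
\[
F_0(\sigma)=F(\sigma),\qquad F_1(\sigma)=F(\sigma\cup\{f\}),\qquad \bar F=(1-b)F_0+bF_1 .
\]
Inside $\phi'[\,\cdot\,]$, connections refer to $\sigma$, and $K$ is the cluster of $u$ in $\sigma$. Finally, let
\begin{equation}\label{eq:rho}
\rho=(q-1)+(2-q)\one_{u\ncon w}.
\end{equation}

\begin{lemma}\label{lem:identity}
For every function $F$ and every vertex $v$,
\begin{equation}\label{eq:identity}
\phi_H[F\,\one_{u\con v}]=\zeta\Bigl(\phi'[\bar F\,\one_{u\con v}]+b\,\phi'[F_1\,\rho\,\one_{w\con v}]\Bigr).
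\end{equation}
\end{lemma}

Two special cases will be useful. Taking $v=u$ gives
\begin{equation}\label{eq:vu}
\phi_H[F]=\zeta\Bigl(\phi'[\bar F]+b(q-1)\phi'[F_1\one_{u\con w}]\Bigr),
\qquad\text{so}\qquad \zeta=\frac1{1+b(q-1)\tau_{H'}(u,w)}.
\end{equation}
Taking $F=1$ and using Lemma~\ref{lem:facts}(3) gives
\begin{equation}\label{eq:tau}
\tau_H(u,v)=\zeta\Bigl(\tau_{H'}(u,v)+b(q-1)\,\tau_{H'}(w,v)+b(2-q)\,\phi'[\tau_{H'-K}(w,v)]\Bigr).
\end{equation}
Here and below, a probability or covariance involving $w\con v$ in $H'-K$ is zero if $w\in K$ or $v\in K$.

All three terms in~\eqref{eq:tau} are nonnegative because $1\le q\le2$. They describe the three moves of a walk from $u$ towards $v$, which we call the \emph{backbone walk}:
\begin{itemize}
\item delete $f$ and stay at $u$;
\item delete $f$ and cross to $w$;
\item delete $f$, delete the whole cluster of $u$, and cross to $w$.
\end{itemize}
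At $q=2$ only the first two moves occur, and one recovers the backbone expansion of the Ising model~\cite{Aiz82,ABF87}. At $q=1$ only the first and third occur, and one recovers the usual exploration of percolation in which dead ends are removed. The coefficients in~\eqref{eq:identity} do not depend on the target $v$, and this is essential below.

\subsection{Monotonicity along the backbone}

Each move leaves a random cluster model on a smaller graph. Deleting edges can only lower the expectation of an increasing function. So the only increase along the walk comes from forcing a crossed edge to be open, and this is measured by a discrete derivative. The next lemma makes this precise for one step. In it, $h_1^\sigma$ denotes the function on $H'-K$ obtained from $h_1$ by fixing the edges that touch $K$ to their states in $\sigma$.

\begin{lemma}\label{lem:step}
For every increasing function $h$ and every vertex $v$,
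\begin{align*}
\Cov_H(h,\one_{u\con v})\le\zeta\Bigl(&\Cov_{H'}(\bar h,\one_{u\con v})+b(q-1)\Cov_{H'}(h_1,\one_{w\con v})\\
&+b(2-q)\,\phi'\bigl[\Cov_{H'-K}(h_1^\sigma,\one_{w\con v})\bigr]
+b(1-b)\,\phi'[\nabla_fh]\,\phi'[\rho\,\one_{w\con v}]\Bigr).
\end{align*}
\end{lemma}

Iterating the lemma produces a sum of derivatives over exponentially many histories of the walk. To add up the terms that belong to an edge $e$, we read~\eqref{eq:identity} from right to left, with the target moved to an endpoint of $e$. The terms then collapse to one expectation under $\phi_H$, which gives Theorem~\ref{thm:cov}.

\paragraph{Paper organization}
Section~\ref{sec:cov} proves Lemmas~\ref{lem:identity} and~\ref{lem:step} and Theorem~\ref{thm:cov}. Section~\ref{sec:mix} proves Proposition~\ref{prop:mix} and Theorem~\ref{thm:main}, and Section~\ref{sec:rest} proves the remaining results. The appendices contain two lemmas that are needed only for Theorem~\ref{thm:field}.

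\section{Proof of the covariance inequality}\label{sec:cov}

\subsection{The one-edge identity}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Let $W(\sigma)=q^{k(\sigma)}\prod_{e\in\sigma}\gamma_e$ for $\sigma\subseteq E(H')$. In $H$, the configuration $\sigma$ has weight $W(\sigma)$. The configuration $\sigma\cup\{f\}$ has weight $\gamma_fW(\sigma)$ if $u\con w$ in $\sigma$, and $\gamma_fW(\sigma)/q$ otherwise. So $Z_H$ times the left side of~\eqref{eq:identity} is
\[
\sum_\sigma W(\sigma)\Bigl(F_0\one_{u\con v}+\frac{\gamma_f}q\,F_1\cdot q^{\one_{u\con w}}\one\{u\con v\text{ or }w\con v\}\Bigr).
\]
Since $b/(1-b)=\gamma_f/q$, multiplying the right side by $Z_H$ gives
\[
\sum_\sigma W(\sigma)\Bigl(F_0\one_{u\con v}+\frac{\gamma_f}q\,F_1\cdot\bigl(\one_{u\con v}+\rho\,\one_{w\con v}\bigr)\Bigr).
\]
If $u\con w$, then $\rho=q-1$, and the last factor equals $q\one_{u\con v}$ in both sums. If $u\ncon w$, then $\rho=1$ and the events $u\con v$ and $w\con v$ are disjoint, so the last factors agree again.
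\end{proof}

\subsection{One step of the backbone walk}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $c=\phi'[\bar h]$. We have
\begin{equation}\label{eq:c}
\phi'[h_1]-c=(1-b)\,\phi'[\nabla_fh]\ge0 .
\end{equation}
By~\eqref{eq:vu}, the FKG inequality and~\eqref{eq:c},
\[
\phi_H[h]-c=\zeta b(q-1)\,\phi'[(h_1-c)\one_{u\con w}]\ge0 .
\]
Hence $\Cov_H(h,\one_{u\con v})\le\phi_H[(h-c)\one_{u\con v}]$. Applying~\eqref{eq:identity} to $F=h-c$ and using~\eqref{eq:c} gives
\begin{align*}
\Cov_H(h,\one_{u\con v})\le\zeta\Bigl(&\Cov_{H'}(\bar h,\one_{u\con v})+b\,\Cov_{H'}(h_1,\rho\,\one_{w\con v})\\
&+b(1-b)\,\phi'[\nabla_fh]\,\phi'[\rho\,\one_{w\con v}]\Bigr).
\end{align*}
We split the second covariance according to~\eqref{eq:rho}. As $2-q\ge0$, it remains to show that
\begin{equation}\label{eq:dead}
\Cov_{H'}(h_1,\one_{u\ncon w}\one_{w\con v})\le\phi'\bigl[\Cov_{H'-K}(h_1^\sigma,\one_{w\con v})\bigr].
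\end{equation}

Condition on $K$ and on the states of the edges touching $K$. By Lemma~\ref{lem:facts}(3), the conditional expectation of $\one_{u\ncon w}\one_{w\con v}$ is $\tau_{H'-K}(w,v)$, and its conditional covariance with $h_1$ is $\Cov_{H'-K}(h_1^\sigma,\one_{w\con v})$. By the law of total covariance, the left side of~\eqref{eq:dead} minus the right side equals
\[
\Cov_{H'}\bigl(h_1,\ \tau_{H'-K}(w,v)\bigr).
\]
The set $K$ increases with $\sigma$. By Lemma~\ref{lem:facts}(2), $\tau_{H'-K}(w,v)$ decreases as $K$ grows. So this covariance is nonpositive by the FKG inequality.
\end{proof}

\subsection{Summing over the backbone}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Choose an endpoint $x_e$ of each edge $e$. The right side of the theorem is
\[
\sum_{e\in E(H)}(1-b_e)\,\phi_H[\omega_e\nabla_eh\cdot\one_{u\con x_e}],
\]
and it is nonnegative. We use induction on the number of edges, over all $H$, $u$, $v$ and $h$. If $u$ has no incident edge, then $\one_{u\con v}$ is constant and there is nothing to prove. Otherwise, choose an edge $f=\{u,w\}$ and apply Lemma~\ref{lem:step}.

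The functions $\bar h$, $h_1$ and $h_1^\sigma$ are increasing. The induction hypothesis therefore gives
\begin{align*}
\Cov_{H'}(\bar h,\one_{u\con v})&\le\sum_{e\ne f}(1-b_e)\,\phi'[\sigma_e\nabla_e\bar h\cdot\one_{u\con x_e}],\\
\Cov_{H'}(h_1,\one_{w\con v})&\le\sum_{e\ne f}(1-b_e)\,\phi'[\sigma_e\nabla_eh_1\cdot\one_{w\con x_e}],\\
\phi'\bigl[\Cov_{H'-K}(h_1^\sigma,\one_{w\con v})\bigr]&\le\sum_{e\ne f}(1-b_e)\,\phi'[\sigma_e\nabla_eh_1\cdot\one_{u\ncon w}\one_{w\con x_e}].
\end{align*}
For the third line, we applied the hypothesis in $H'-K$ whenever $w,v\notin K$ and averaged using Lemma~\ref{lem:facts}(3). The terms with $w\notin K$ and $v\in K$ that appear on the right are nonnegative.

Add these bounds with the coefficients $\zeta$, $\zeta b(q-1)$ and $\zeta b(2-q)$, which are nonnegative. By~\eqref{eq:rho}, the terms belonging to an edge $e\ne f$ sum to
\[
(1-b_e)\,\zeta\Bigl(\phi'[\sigma_e\nabla_e\bar h\cdot\one_{u\con x_e}]+b\,\phi'[\sigma_e\nabla_eh_1\cdot\rho\,\one_{w\con x_e}]\Bigr)
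=(1-b_e)\,\phi_H[\omega_e\nabla_eh\cdot\one_{u\con x_e}].
\]
The equality is~\eqref{eq:identity} with $F=\omega_e\nabla_eh$ and target $x_e$.

It remains to bound the last term of Lemma~\ref{lem:step}. Since $\rho\le1$, it is at most $(1-b)\zeta b\,\phi'[\nabla_fh]$. Apply~\eqref{eq:vu} to the nonnegative function $F=\omega_f\nabla_fh$, for which $\bar F=b\nabla_fh$. This gives
\[
\zeta b\,\phi'[\nabla_fh]\le\phi_H[\omega_f\nabla_fh]=\phi_H[\omega_f\nabla_fh\cdot\one_{u\con x_f}].
\]
So the last term is at most the term $e=f$ of the claimed sum, and the induction is complete.
\end{proof}

\section{Proof of rapid mixing}\label{sec:mix}

\subsection{Mixing from a covariance bound}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Define
\[
h^{(0)}=\frac{\one_{\omega=E}}{\mu(E)}-\frac{\one_{\omega=\emptyset}}{\mu(\emptyset)},\qquad h^{(t)}=P^th^{(0)} .
\]
Each $h^{(t)}$ is increasing and has mean zero. By reversibility, for every function $F$,
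\begin{equation}\label{eq:ht}
\Cov_\mu(h^{(t)},F)=\mu[h^{(0)}\,P^tF]=\E F(Y_t)-\E F(X_t).
\end{equation}
In particular, $D_t=\Cov_\mu(h^{(t)},N)$. Since $N-PN=\frac1m\sum_e(\omega_e-\pi_e)$,
\begin{equation}\label{eq:drift}
D_t-D_{t+1}=\mu[h^{(t)}(N-PN)]=\frac1m\,\cI(h^{(t)}).
\end{equation}
The hypothesis now gives $D_{t+1}\le(1-\frac1{m\Gamma})D_t$. As $D_0=m$, the claim follows.
\end{proof}

\subsection{From edges to connection events}

For $e=\{x,y\}\in E$, let $\psi_e(\omega)$ be the probability of $x\con y$ under $\phi_{G^+}$, given that the configuration on $E$ is $\omega$. Then $\psi_e\le1$, with equality whenever $x\con y$ in $\omega$.

\begin{lemma}\label{lem:edge}
For every increasing function $h$ on the subsets of $E$ and every $e\in E$,
\[
\Cov_\mu(h,\omega_e)\le I_e(h)+\frac{q-1}q\,p_e\,\Cov_\mu(h,\psi_e)
\qquad\text{and}\qquad
\Cov_\mu(h,\psi_e)\le q\,\cI(h).
\]
\end{lemma}

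\begin{proof}
Condition $\phi_{G^+}$ on all edges other than $e$. The functions $\omega_e$ and $\frac{p_e}q\bigl(1+(q-1)\one_{x\con y}\bigr)$ then have the same conditional expectation. It equals $p_e$ if the other edges connect $x$ and $y$. Otherwise it equals $b_e$, because $\frac{p_e}q(1+(q-1)b_e)=b_e$. Averaging over the ghost edges gives
\[
\pi_e=\frac{p_e}q+\frac{q-1}q\,p_e\,\mu[\psi_e\mid\omega\setminus\{e\}].
\]
Both $h$ and $\psi_e$ are nondecreasing in $\omega_e$, so their covariance given $\omega\setminus\{e\}$ is nonnegative. By the law of total covariance,
\[
\Cov_\mu(h,\pi_e)\le\frac{q-1}q\,p_e\,\Cov_\mu(h,\psi_e).
\]
The first claim follows, since $\Cov_\mu(h,\omega_e)=I_e(h)+\Cov_\mu(h,\pi_e)$.

For the second claim, view $h$ as a function on $G^+$ that ignores the ghost edges. Theorem~\ref{thm:cov} gives
\[
\Cov_\mu(h,\psi_e)=\Cov_{G^+}(h,\one_{x\con y})\le\sum_{f\in E}(1-b_f)\,\mu[\omega_f\nabla_fh]=\sum_{f\in E}(1-b_f)\,\mu[\pi_f\nabla_fh].
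\]
By~\eqref{eq:b}, $1-b_f\le q(1-p_f)\le q(1-\pi_f)$. So the sum is at most $q\,\cI(h)$.
\end{proof}

\subsection{Proof of the mixing time bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing Lemma~\ref{lem:edge} over $e$ gives
\[
\Cov_\mu(h,N)\le\Bigl(1+(q-1)\sum_{e\in E}p_e\Bigr)\cI(h)
\]
for every increasing $h$. Proposition~\ref{prop:mix} yields the first bound.

For the second bound we discard edges whose endpoints are almost always connected, in the spirit of cut sparsification~\cite{BK96,FGZ26}. Let $\epsilon'=\epsilon/(4m)$ and $L=\lceil\log_2(1/\epsilon')\rceil$. Call $e=\{x,y\}$ \emph{weak} if $\Ber(b)(x\ncon y)>\epsilon'$.

We bound the total weight of the weak edges by the sampling argument of~\cite{KKT95}. Let $\xi\sim\Ber(b/L)$. The union of $L$ independent copies of $\xi$ is dominated by $\Ber(b)$, so
\[
\Ber(b)(x\ncon y)\le\Pr[x\ncon y\text{ in }\xi]^L .
\]
For a weak edge this forces $\Pr[x\ncon y\text{ in }\xi]\ge1/2$. Hence a weak edge $e$ is a bridge of $\xi$ with probability at least $b_e/(2L)$. A graph on $n$ vertices has fewer than $n$ bridges, so
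\[
\sum_{e\text{ weak}}p_e\le2\sum_{e\text{ weak}}b_e\le4Ln .
\]

Let $t\ge t_0=\lceil m\log(m/\epsilon')\rceil$. If $e=\{x,y\}$ is not weak, then~\eqref{eq:ht} and~\eqref{eq:burn} give
\[
\Cov_\mu(h^{(t)},\psi_e)\le\Pr[x\ncon y\text{ in }X_t]\le2\epsilon' .
\]
Use this bound for the edges that are not weak, and the second part of Lemma~\ref{lem:edge} for the weak edges. With $\Gamma=1+4Ln$, we obtain $D_t\le\Gamma\,\cI(h^{(t)})+\epsilon/2$. By~\eqref{eq:drift},
\[
D_{t+1}-\frac\epsilon2\le\Bigl(1-\frac1{m\Gamma}\Bigr)\Bigl(D_t-\frac\epsilon2\Bigr).
\]
So $D_t\le\epsilon$ at time $t_0+\lceil m\Gamma\log(2m/\epsilon)\rceil=O(mn\log^2(m/\epsilon))$.
\end{proof}

\section{Proofs of the remaining results and applications}\label{sec:rest}

\subsection{The Tutte polynomial}

\begin{proof}[Proof of Corollary~\ref{cor:tutte}]
A loop $e$ only multiplies $Z_G$ by $1+\gamma_e$, so assume there are none. Order the edges as $e_i=\{x_i,y_i\}$, and let $G_i=(V,\{e_1,\dots,e_i\})$. Then $Z_{G_0}=q^n$ and
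\[
\frac{Z_{G_i}}{Z_{G_{i-1}}}=\phi_{G_{i-1}}\Bigl[1+\gamma_{e_i}\,q^{-\one_{x_i\ncon y_i}}\Bigr].
\]
The function in brackets takes two positive values whose ratio is at most $2$. Estimate each of the $m$ expectations by the mean of $O(m/\epsilon^2)$ independent samples. With exact samples, the product of the estimates is unbiased and has relative variance $O(\epsilon^2)$. By Chebyshev's inequality it is within a factor $1\pm\epsilon$ of $Z_G/q^n$ with probability at least $7/8$.

Now use samples whose total variation error is a small multiple of $\epsilon^2/m^2$. This lowers the success probability by at most $1/8$. Theorem~\ref{thm:main} provides such samples in polynomial time, since each update needs one connectivity test and one coin with rational bias. The statement about the Tutte polynomial follows from~\eqref{eq:tutte}.
\end{proof}

\subsection{Random cluster model with biased external fields}

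We first recall the results that we take from~\cite{FY26}. Let $\nu$ be a distribution on $\{0,1\}^E$. A \emph{tilt} of $\nu$ reweights each $z$ by $\prod_{e:z_e=1}\theta_e$, for some positive numbers $\theta_e$. We write $\theta*\nu$ for the tilt in which all $\theta_e$ equal $\theta$. We say that $\nu$ is
\begin{itemize}
\item \emph{$\eta$-spectrally independent} if, under every pinning and for every nonconstant coordinate $e$,
\[
\sum_{f\in E}\bigl|\nu(z_f=1\mid z_e=1)-\nu(z_f=1\mid z_e=0)\bigr|\le\eta;
\]
\item \emph{$\alpha$-entropically independent} if $\sum_e\mathrm{KL}(\nu'_e\,\|\,\nu_e)\le\alpha\,\mathrm{KL}(\nu'\,\|\,\nu)$ for all distributions $\nu'$ on the support of $\nu$, where $\nu'_e$ and $\nu_e$ are the marginals at $e$;
\item \emph{$2$-marginally stable} if, under every pinning, each free coordinate equals $0$ with probability at least $1/2$, and its odds of being $1$ are at most twice its odds under any sub-pinning.
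\end{itemize}

\begin{lemma}[{\cite{AASV21,AJKPV22,CE22}, in the form of \cite[Lem.~D.2 and D.4]{FY26}}]\label{lem:EI}
Let $\eta\ge1$.
\begin{enumerate}
\item If every tilt of $\nu$ is $\eta$-spectrally independent, then every tilt of $\nu$ is $(\eta+1)$-entropically independent under all pinnings.
\item If $\nu$ is $\eta$-spectrally independent and $2$-marginally stable, then $\nu$ is $6144\eta$-entropically independent under all pinnings.
\end{enumerate}
\end{lemma}

\begin{theorem}[{\cite[Cor.~8.2]{FY26}}]\label{thm:FY}
Let $\nu$ be a monotone system with full support, let $\theta\in(0,1)$, and let $\alpha$ be a positive integrable function on $[0,\log(1/\theta)]$. Suppose that for every $s$ in this interval and every $\Lambda\subseteq E$, the distribution $e^{-s}*\nu$ with $\Lambda$ pinned to $1$ is $\alpha(s)$-entropically independent. Let
\[
T=\Bigl\lceil\exp\Bigl(4\int_0^{\log(1/\theta)}\alpha(s)\,ds\Bigr)\log\frac{2(1-\log\nu(\mathbf 0))}{\epsilon^2}\Bigr\rceil .
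\]
Then $T_{\mathrm{mix}\text{-}\mathbf 0}(\nu,\epsilon)$ is at most $T$ times the maximum, over $\Lambda$, of the worst-case mixing time at error $\epsilon/(2T)$ for $\theta*\nu$ with $\Lambda$ pinned to $1$.
\end{theorem}

The next two lemmas supply the hypotheses. In both, $G$ is simple, $1<q\le2$, and $\lambda_v\le1-\delta_\lambda$ for every $v$. They are proved in Appendices~\ref{app:SI} and~\ref{app:base}.

\begin{lemma}\label{lem:SI}
Let $A=192/((q-1)\delta_\lambda)^2$. For every $p\in(0,1)^E$, the distribution $\mu$ is $\eta$-spectrally independent with $\eta=1+A\max_e(1-p_e)$.
\end{lemma}

\begin{lemma}\label{lem:base}
There is $\theta_0\in(0,1)$, depending only on $n$ and $\delta_\lambda$, with $1/\theta_0=O(\delta_\lambda^{-1}\log^2n)$, such that the following holds. If $1-p_e\le\theta_0$ for all $e$, then for every $\Lambda\subseteq E$ and $0<\epsilon\le1/2$, the distribution $\mu$ with $\Lambda$ pinned to be closed has worst-case mixing time $O(m\log n\log(1/\epsilon))$.
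\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Let $\nu$ be the law of the indicator vector of the closed edges under $\mu$. It is a monotone system, and its state $\mathbf 0$ is the full edge set. Exchanging $0$ and $1$ does not affect spectral independence. Every tilt of $\nu$ is again a model of the form~\eqref{eq:model} with the same fields. In $e^{-s}*\nu$ each $\gamma_e$ is multiplied by $e^s$, so the new edge probabilities $p'$ satisfy
\begin{equation}\label{eq:tilt}
1-p_e'\le e^{-s}/\delta_p .
\end{equation}

By Lemmas~\ref{lem:SI} and~\ref{lem:EI}(1), we may take $\alpha(s)=A+2$ for every $s$. For $s\ge s_0=\log(A/\delta_p)$ we can do better. There~\eqref{eq:tilt} and Lemma~\ref{lem:SI} give $2$-spectral independence. Under any pinning, the odds that a free edge is closed lie between $(1-p'_e)/p'_e$ and twice this value. The edge is open with probability at least $1-2(1-p_e')\ge1/2$. So $e^{-s}*\nu$ is $2$-marginally stable, and Lemma~\ref{lem:EI}(2) allows $\alpha(s)=12288$ for $s\ge s_0$.

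Take $\theta=\delta_p\theta_0$. Then
\[
\exp\Bigl(4\int_0^{\log(1/\theta)}\alpha(s)\,ds\Bigr)\le e^{4(A+2)s_0}\,\theta^{-49152}\le C'(q,\delta_p,\delta_\lambda)(\log n)^{O(1)} .
\]
Also $\nu(\mathbf 0)=\mu(E)\ge\prod_eb_e\ge(\delta_p/2)^m$, and $m\le n^2$. Hence the quantity $T$ in Theorem~\ref{thm:FY} is at most $C''(q,\delta_p,\delta_\lambda)(\log n)^{O(1)}\log(1/\epsilon)$. By~\eqref{eq:tilt}, Lemma~\ref{lem:base} applies to $\theta*\nu$. Theorem~\ref{thm:FY} therefore gives
\[
T_{\mathrm{mix}\text{-}E}(\mu,\epsilon)=O\bigl(T\,m\log n\,\log(2T/\epsilon)\bigr),
\]
which is the claimed bound.
\end{proof}

\subsection{The Simon--Lieb inequality}

\begin{proof}[Proof of Theorem~\ref{thm:simon}]
We use induction on the number of edges of $G$. If $u\in B$, the term $x=u$ proves the claim. Otherwise $u\ne v$, and all edges at $u$ lie in $H$. If there is no such edge, the left side is zero.

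So let $f=\{u,w\}$ be an edge of $H$, and put $G'=G-f$ and $H'=H-f$. Expand $\tau_G(u,v)$ by~\eqref{eq:tau}. Apply the induction hypothesis to $(G',H',B)$ and to $(G'-K,H'-K,B\setminus K)$, and bound each connection probability from $x$ to $v$ by $\tau_G(x,v)$. This bounds $\tau_G(u,v)$ by
\[
\sum_{x\in B}\zeta_G\Bigl(\tau_{H'}(u,x)+b(q-1)\tau_{H'}(w,x)+b(2-q)\,\phi_{G'}[\tau_{H'-K}(w,x)]\Bigr)\tau_G(x,v),
\]
where $K$ is the cluster of $u$ in $G'$, and $\zeta_G$ is the constant $\zeta$ for the graph $G$.

The function $\tau_{H'-K}(w,x)$ decreases in $K$, and $K$ contains the cluster of $u$ formed by the open edges of $H'$. By Lemma~\ref{lem:facts}(2), its expectation can only increase when we replace $\phi_{G'}$ by $\phi_{H'}$ and compute $K$ in $H'$. Also $\zeta_G\le\zeta_H$ by~\eqref{eq:vu}. Now~\eqref{eq:tau} for $H$ shows that the coefficient of $\tau_G(x,v)$ is at most $\tau_H(u,x)$.

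The consequence on $\mathbb Z^d$ follows by the usual argument~\cite{Sim80,Lie80}. Let $\phi^0_p$ be the free measure, and suppose that the expected cluster size under $\phi^0_{p_c}$ is finite. By Lemma~\ref{lem:facts}(2), some box $H$ of radius $\ell$ around the origin, with boundary $B$, has $\sum_{x\in B}\tau_H(0,x)<1$ at $p_c$. By continuity, the sum equals some $a<1$ at some $p>p_c$. Let $G$ increase to $\mathbb Z^d$ and iterate the inequality. This gives $\phi_p^0(0\con v)\le a^{\lfloor\|v\|_\infty/\ell\rfloor}$, so all clusters are finite. But $\phi_p^0$ has an infinite cluster for every $p>p_c$~\cite[Sec.~5.1]{Gri06}, a contradiction.
\end{proof}

\appendix

\section{Proof of spectral independence}\label{app:SI}

We prove Lemma~\ref{lem:SI}. Chen and Zhang~\cite{CZ23} bounded influences at $q=2$ by moving a parity defect through an even subgraph until the field absorbs it. We follow the same plan with the backbone walk in place of the defect.

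Throughout, $N$ counts the open edges that belong to $E$, so it ignores ghost edges. Let $y_u=\one_{u\con g}$, and put
\[
\beta=\max_{e\in E}(1-b_e),\qquad \kappa=\frac{(q-1)\delta_\lambda}4,\qquad M=\frac\beta{\kappa^2}.
\]

\paragraph{Connections to the ghost}
Let $H$ be obtained from $G^+$ by deleting some edges of $E$ and possibly adding further ghost edges. We claim that
\begin{equation}\label{eq:onepoint}
\Cov_H(N,y_u)\le M\qquad\text{for every }u\in V.
\end{equation}

Run the backbone walk with target $g$. Its state is a pair $(H,u)$ with $\tau_H(u,g)>0$, and it stops when $u=g$. At each step, let $f$ be the original ghost edge of $u$ if that edge is still present, and any edge at $u$ otherwise. Choose one of the three moves, together with the set $K$ in the third move, with probability proportional to its contribution to~\eqref{eq:tau}. The walk crosses $f$ with probability
\[
\frac{\zeta b\,\phi'[\rho\,\one_{w\con g}]}{\tau_H(u,g)} .
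\]

Let $\mathcal L(H,u)$ be the expected number of edges of $E$ that the walk crosses. Apply Lemma~\ref{lem:step} with $h=N$ and $v=g$. The functions $\bar h$, $h_1$ and $h_1^\sigma$ differ by constants from the function $N$ of the smaller graph. The last term of the lemma vanishes if $f$ is a ghost edge. Otherwise it is at most $\beta\tau_H(u,g)$ times the crossing probability. The other three terms have the same coefficients as in~\eqref{eq:tau}, and a covariance vanishes whenever the corresponding connection probability does. Induction on the number of edges gives
\[
\Cov_H(N,y_u)\le\beta\,\tau_H(u,g)\,\mathcal L(H,u).
\]

The ghost is never deleted, because it is the target. So when the walk first reaches a vertex of $V$, that vertex still has its original ghost edge, and the walk examines this edge next. For this edge $b\ge\delta_\lambda/2$ and $\rho\ge q-1$. The walk therefore crosses it, and stops, with probability
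\[
\frac{b\,\phi'[\rho]}{\tau_{H'}(u,g)+b\,\phi'[\rho]}\ge\frac{b(q-1)}{1+b(q-1)}\ge\kappa .
\]
Hence the number $S$ of distinct vertices of $V$ that the walk visits satisfies $\Pr[S>j]\le(1-\kappa)^j$, so $\E S^2\le2/\kappa^2$. No edge is crossed twice, and $G$ is simple, so at most $S^2/2$ edges of $E$ are crossed. Thus $\mathcal L\le1/\kappa^2$, which proves~\eqref{eq:onepoint}.

\paragraph{Connections between two vertices}
Fix $e=\{u,v\}\in E$, and let $H'=G^+-e$ and $\phi'=\phi_{H'}$. Form $H$ by adding to $H'$ a new edge $f=\{g,v\}$ with $b=b_f=1/2$. Let $c=\phi'[N]$.

Apply~\eqref{eq:identity} to $F=N-c$, with $g$ as the starting endpoint of $f$ and $u$ as the target. In this case $\rho\,\one_{v\con u}=\one_{u\con v}-(2-q)y_uy_v$, so
\[
\phi_H[(N-c)y_u]=\zeta\Cov_{H'}(N,y_u)+\zeta b\,\Cov_{H'}(N,\one_{u\con v})-\zeta b(2-q)\Cov_{H'}(N,y_uy_v).
\]
The first term on the right is nonnegative. Both $y_uy_v$ and $y_u+y_v-y_uy_v$ are increasing, so the FKG inequality and~\eqref{eq:onepoint} give $0\le\Cov_{H'}(N,y_uy_v)\le2M$.

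By~\eqref{eq:vu}, $\phi_H[N-c]=\zeta b(q-1)\Cov_{H'}(N,y_v)$, which lies in $[0,\zeta bM]$. So the left side is at most $\Cov_H(N,y_u)+\zeta bM\le M+\zeta bM$. Finally, $\zeta b\ge1/3$ by~\eqref{eq:vu}. Dividing by $\zeta b$, we conclude that
\[
\Cov_{H'}(N,\one_{u\con v})\le3M+M+2M=6M .
\]

\paragraph{Influences}
Given that $e$ is closed, the other edges of $G^+$ have law $\phi'$. Given that $e$ is open, they have law $\phi'$ reweighted by $1+(q-1)\one_{u\con v}$. All influences of $e$ are nonnegative by the FKG inequality, so the sum of their absolute values is
\[
1+\frac{(q-1)\Cov_{H'}(N,\one_{u\con v})}{1+(q-1)\tau_{H'}(u,v)}\le1+6M\le1+A\max_{e'}(1-p_{e'}).
\]
The last step uses $\beta\le2\max_{e'}(1-p_{e'})$. Pinning an edge to be closed deletes it. Pinning it to be open is the limit in which its probability tends to $1$. Neither operation increases the right side, so the bound holds under all pinnings. \qed

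\section{Mixing when the edge probabilities are large}\label{app:base}

We prove Lemma~\ref{lem:base} by a contraction argument of the kind used for $q=2$ in~\cite[Sec.~5]{CZ23}. Put
\[
\epsilon_0=\frac1{64n^2},\qquad R=\Bigl\lceil\frac{\log(1/\epsilon_0)}{\delta_\lambda}\Bigr\rceil,\qquad
R'=\bigl\lceil R\log_2n+\log_2(1/\epsilon_0)\bigr\rceil,\qquad \theta_0=\frac1{4(R'+2R)} .
\]
We work in the graph with $\Lambda$ deleted. A step that chooses an edge of $\Lambda$ does nothing, and the upper chain starts from $E\setminus\Lambda$. Then
\begin{equation}\label{eq:rec}
D_{t+1}=\Bigl(1-\frac1m\Bigr)D_t+\frac1m\sum_{e\notin\Lambda}\E[\pi_e(Y_t)-\pi_e(X_t)].
\end{equation}

Call a vertex set \emph{small} if it has fewer than $R$ vertices, and \emph{large} otherwise. The product of the fields over a large set is at most $\epsilon_0$. Let $\mathcal A$ be the increasing event that every small set with more than $R'$ boundary edges has an open boundary edge. There are at most $n^R$ nonempty small sets, and $b_e\ge1/2$. So $\Ber(b)(\mathcal A^c)\le n^R2^{-R'}\le\epsilon_0$. By~\eqref{eq:burn}, $\Pr[X_t\notin\mathcal A]\le2\epsilon_0$ for all $t\ge m\log(m/\epsilon_0)$.

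Fix $X\subseteq Y$ with $X\in\mathcal A$. Call an edge $e$ \emph{exposed} if its endpoints lie in different clusters of $X\setminus\{e\}$, and one of these two clusters is small and touches an edge of $Y\setminus X$ other than $e$.

\paragraph{Edges that are not exposed}
We claim that $\pi_e(Y)-\pi_e(X)\le\epsilon_0$ for such an edge. If its endpoints are connected in $X\setminus\{e\}$, the difference is zero. Otherwise, each of the two clusters is either large or is also a cluster of $Y\setminus\{e\}$.

If both are large, then $-2\epsilon_0\le\log r\le0$ in~\eqref{eq:update}, both for $X$ and for $Y$, where $r=1$ for connected endpoints. If one is small, the endpoints remain disconnected in $Y\setminus\{e\}$, and each of $a$ and $a'$ changes by at most $\epsilon_0$. In either case the log-odds of $\pi_e$ change by at most $2\epsilon_0$, which proves the claim.

\paragraph{Exposed edges}
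For these we use $\pi_e(Y)-\pi_e(X)\le p_e-b_e\le1-p_e\le\theta_0$, and we count them. Fix an endpoint $z$ of an edge of $Y\setminus X$. Consider the edges $e$ for which the cluster of $z$ in $X\setminus\{e\}$ is small and has $e$ as a boundary edge. Let $C$ be the cluster of $z$ in $X$.

If $e\notin X$, then $C$ is small and $e$ is on its boundary. As $C$ has no open boundary edge and $X\in\mathcal A$, there are at most $R'$ such edges.

If $e\in X$, then $e$ is a bridge of $C$ whose side containing $z$ is small. When $|C|<2R$, there are fewer than $2R$ bridges. When $|C|\ge2R$, the far side of each such bridge contains more than half of $C$. The far sides of two bridges are nested or disjoint, so these are all nested. The near sides then form a strictly increasing chain of small sets, which has length at most $R$.

So there are at most $2(R'+2R)|Y\setminus X|$ exposed edges, and
\[
\sum_{e\notin\Lambda}\bigl(\pi_e(Y)-\pi_e(X)\bigr)\le\frac12|Y\setminus X|+m\epsilon_0 .
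\]
When $X_t\notin\mathcal A$, we bound the sum by $m$. For $t\ge m\log(m/\epsilon_0)$, equation~\eqref{eq:rec} now gives
\[
D_{t+1}\le\Bigl(1-\frac1{2m}\Bigr)D_t+3\epsilon_0 .
\]
The fixed point of this recursion is $6m\epsilon_0<1/8$. So $D_t\le1/4$ at some time $t=O(m\log n)$. Running the coupling for $\lceil\log_2(1/\epsilon)\rceil$ such periods makes all copies coalesce with probability at least $1-\epsilon$. \qed

\end{document}
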